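# Optimal Global $H_\infty$ Control of Dissipative PDE Systems with One-Sided Bounded Nonlinearities via Distributed Consensus Observers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $H_\infty$ control of a semilinear dissipative partial differential equation (PDE) whose sensors communicate over a fixed directed graph. The linear part is self-adjoint with discrete spectrum, the nonlinearity satisfies $\langle f(x),x\rangle\le\kappa\|x\|^2$ and a known polynomial growth bound, and the performance weights are positive definite. Under rank and collective detectability conditions, we construct finite dimensional distributed consensus observers through which any centralized controller retains its attenuation level, up to an arbitrarily small loss. We then determine the optimal level $\gamma^*$ for this class of plants, with $\kappa$ fixed and the growth constants unrestricted. It is given by two operator inequalities in one scalar unknown. Every $\gamma>\gamma^*$ is attained for the whole PDE by an explicit observer-based controller, with exponential decay from every initial state. For every $\gamma<\gamma^*$, the class contains a smooth autonomous nonlinearity for which no causal controller attains $\gamma$ globally. Constant observer gains suffice for linear growth, but can fail for quadratic growth, where we adapt them locally. For the sine-mode Kuramoto–Sivashinsky example of Wu and Wang we prove $\gamma^*\le0.5$ for the full nonlinear PDE. The level reported there for the slow subsystem is $0.8933$.**

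## I. Introduction

Diffusion, reaction and flow processes are often modeled by dissipative PDEs, such as the Burgers equation and the Kuramoto–Sivashinsky equation (KSE). Their controllers must be finite dimensional, and their measurements may be scattered over a sensor network (SN).

Finite dimensional control from centralized measurements has been studied extensively. For linear systems, approximation of $H_\infty$ controllers is treated in [2], and a guaranteed $L^2$-gain for the linear KSE with point measurement is obtained in [3]. Output feedback stabilization of semilinear parabolic equations is addressed in [4], [5], and local stabilization of the nonlinear KSE in [6]. Energy estimates give global stabilization when sufficiently many sensors and actuators are available [7]. For ordinary differential equations with lossless nonlinearities, Mushtaq, Seiler and Hemati [8] showed that taking the energy as Lyapunov function makes static output feedback stabilization a convex problem. None of these works determines the best attenuation level for a class of nonlinear PDEs.

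For finite dimensional linear plants, distributed observers require only collective observability [9]. Their coupling gains can be adapted [10], [11], and large gains can approximately recover centralized control performance [12]. Wu and Wang [1] introduced distributed consensus observers (DCOs) for the $H_\infty$ control of nonlinear dissipative PDEs. Their main result [1, Theorem 2] is a sufficient condition in the form of a bilinear matrix inequality (BMI). It assumes observability at every node and a linear bound on the slow nonlinearity. The attenuation level refers to the slow subsystem, with observation spillover counted as a disturbance. Stability of the PDE is local, and requires a spectral separation parameter to lie below a threshold that depends on the computed gains.

In this paper we solve that design problem globally, for the whole PDE, and with the optimal level for the class of one-sided bounded nonlinearities. The contributions, under Assumptions 1 and 2 below, are as follows.

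1. The network causes no loss of attenuation for any given plant and any causal centralized controller (Theorem 1). Superlinear nonlinearities and unbounded sensing and actuation operators are allowed.
2. The optimal level over the class is characterized exactly (Theorem 2). It is approached by DCOs whose order depends neither on the level nor on a spectral gap. The lower bound covers nonlinear and infinite dimensional controllers that know the nonlinearity.
3. For quadratic nonlinearities, constant observer gains cannot in general give a global result (Proposition 1).

The use of the energy as storage function follows [7], [8], and our two inequalities are Riccati inequalities of the type in [13], restricted to multiples of the identity. Passing output estimates through a network with adaptive gains appears in [11] for linear plants. The new ingredients are the global noise estimate of Lemma 1 and the lower bound.

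*Notations*: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the norm of the state space $\mathcal H$. The symbol $\langle\cdot,\cdot\rangle$ denotes the inner product and its extension to a duality pairing. The $L^2(0,T)$ norm of a Euclidean or $\mathcal H$-valued signal is $\|\cdot\|_T$. An asterisk denotes the adjoint, and $\mathrm{col}$ stacks blocks. The constant $c$ may change from line to line.

## II. Preliminaries and Problem Statement

### A. The PDE system and its SN

Let $\mathcal H$ be a real Hilbert space. Let $\mathcal A$ be self-adjoint, with an orthonormal basis of eigenfunctions $\phi_j$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\to-\infty$. Put $\lambda_0=\lambda_1+1$, and let $\mathcal V\subset\mathcal H\subset\mathcal V'$ be defined by the norm $\|x\|_{\mathcal V}^2=\sum_j(\lambda_0-\lambda_j)\langle x,\phi_j\rangle^2$. We consider

$$\dot x=\mathcal Ax+f(x)+B_uu+B_ww,\qquad x(0)=x_0\in\mathcal H,\tag{1}$$

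$$y_i=C_ix+v_i,\qquad i\in\mathcal S=\{1,\dots,p\}.\tag{2}$$

The signals $u,w,y_i,v_i$ are finite dimensional. The operators $B_u$ and $B_w\ne0$ are bounded into $\mathcal V'$, and each $C_i$ is bounded on $\mathcal V$. In one space dimension this admits point actuators and sensors.

*Assumption 1:* There are known constants $\kappa\in\mathbb R$ and $M,\nu\ge0$ such that $f:\mathcal V\to\mathcal V'$ satisfies

$$\langle f(x),x\rangle\le\kappa\|x\|^2,\tag{3}$$

$$\|f(x)\|_{\mathcal V'}\le M(1+\|x\|^2)^\nu\|x\|_{\mathcal V}.\tag{4}$$

Moreover, with $\|x\|_\diamond=(\|x\|\|x\|_{\mathcal V})^{1/2}$, on each ball of $\mathcal H$ there is a constant $L$ such that

$$\|f(x)-f(x')\|_{\mathcal V'}\le L(1+\|x\|_\diamond+\|x'\|_\diamond)\|x-x'\|_\diamond.\tag{5}$$

*Remark 1:* Condition (5) is used only for well-posedness. A map on $\mathcal H$ that is Lipschitz on balls and obeys $\|f(x)\|\le\kappa\|x\|$ satisfies Assumption 1 with $\nu=0$. The term $-x\,\partial_zx$ of the Burgers equation and the KSE, under periodic or Dirichlet conditions, has $\kappa=0$ and $\nu=1/2$. The term $-x^3$ on an interval has $\kappa=0$ and $\nu=1$. For these two examples, (4) and (5) follow from $\|x\|_{L^\infty}\le c\|x\|_\diamond$.

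Solutions are taken in $L^2(0,T;\mathcal V)\cap H^1(0,T;\mathcal V')$. We use two standard facts [14, Ch. XVIII]. Such functions are continuous in $\mathcal H$ and satisfy $\frac{d}{dt}\|x\|^2=2\langle\dot x,x\rangle$. Also, for $F(t)$ bounded on $\mathcal H$ and continuous in $t$, the equation $\dot x=(\mathcal A+F(t))x+g$ has a unique solution in this class, which depends boundedly on $x_0\in\mathcal H$ and $g\in L^2(0,T;\mathcal V')$. By (3) and Young's inequality, solutions of (1) satisfy

$$\tfrac{d}{dt}\|x\|^2+\|x\|_{\mathcal V}^2\le c(\|x\|^2+|u|^2+|w|^2).\tag{6}$$

Node $i$ receives data from its neighbors $j\in\mathcal N_i$, with weights $m_{ij}>0$. Only the nodes in a nonempty set $\mathcal U\subseteq\mathcal S$ transmit to the controller. Let $\mathcal P_i$ consist of $i$ and all nodes from which a directed path leads to $i$. The measurements that can influence $u$ are those in $\mathcal P=\bigcup_{i\in\mathcal U}\mathcal P_i$. We write $C=\mathrm{col}_{l\in\mathcal P}\{C_l\}$ and $y=\mathrm{col}_{l\in\mathcal P}\{y_l\}$.

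### B. Modal decomposition

Let $P_N$ be the projection onto $\mathrm{span}\{\phi_1,\dots,\phi_N\}$. Each of the finite rank operators $D\in\{C_1,\dots,C_p,C,B_w^*\}$ satisfies

$$|D(I-P_N)x|\le\epsilon_N\|x\|_{\mathcal V},\qquad \epsilon_N\to0.\tag{7}$$

Fix an observer order $n$. Let $A_s=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$, and let $B_{u,s}$ and $C_{s,i}$ be the matrices of $P_nB_u$ and $C_iP_n$.

*Assumption 2:* For each $i\in\mathcal S$, the matrix $\bar C_i=\mathrm{col}_{l\in\mathcal P_i}\{C_{s,l}\}$ has full row rank, and $(A_s,\bar C_i)$ is detectable.

*Remark 2:* The rank condition holds for all large $n$ if the sensor functionals are linearly independent. The detectability condition is weaker than the observability of each pair $(A_s,C_{s,i})$ assumed in [1]. On a strongly connected graph it is joint detectability.

### C. Problem statement

We use the observers and the control law of [1]:

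$$\dot{\hat x}_i=A_s\hat x_i+B_{u,s}u+L_i(y_i-C_{s,i}\hat x_i)+\sum_{j\in\mathcal N_i}m_{ij}G_{ij}(\hat x_i-\hat x_j),\quad \hat x_i(0)=0,\tag{8}$$

$$u=\sum_{i\in\mathcal U}K_i\hat x_i.\tag{9}$$

Let $Q$ be bounded, self-adjoint and coercive on $\mathcal H$, and let $R>0$. Put $v=\mathrm{col}\{v_i\}$ and $\tilde w=\mathrm{col}\{w,v\}$. A controller *attains the level $\gamma>0$* for a given $f$ if there is $\beta<\infty$ such that

$$J_T\triangleq\int_0^T[\langle Qx,x\rangle+u^TRu]\,dt\le\gamma^2\|\tilde w\|_T^2+\beta\|x_0\|^2\tag{10}$$

for all $T>0$, $x_0\in\mathcal H$, $\tilde w\in L^2(0,T)$ and all corresponding closed-loop trajectories. Thus all modes are penalized, and only the true disturbances appear on the right.

As a benchmark we allow every *causal controller* $u=\mathcal K(y)$. This is any map between locally square integrable signals such that $\mathcal K(0)=0$ and $u|_{[0,T]}$ depends only on $y|_{[0,T]}$. The problem is to find the infimum of the levels that such controllers can attain for every $f$ in our class, and to approach it with (8), (9).

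## III. Optimal DCOs-Based $H_\infty$ Control Design

We first choose a right inverse $D_i=[D_{il}]_{l\in\mathcal P_i}$ of $\bar C_i$ such that $\Pi_iA_s$ is Hurwitz on $\ker\bar C_i$, where $\Pi_i=I-D_i\bar C_i$. This is the classical reduced order observer construction. In coordinates where $\bar C_i=[I\ \ 0]$, the pair $(A_{22},A_{12})$ of blocks of $A_s$ is detectable. We take $D_i=\mathrm{col}\{I,F_i\}$ with $A_{22}-F_iA_{12}$ Hurwitz.

For $l\in\mathcal P_i\setminus\{i\}$, let $j(i,l)\in\mathcal N_i$ precede $i$ on a shortest path from $l$ to $i$. Node $i$ can form the residuals

$$r_{ii}=y_i-C_{s,i}\hat x_i,\qquad r_{il}=C_{s,l}(\hat x_{j(i,l)}-\hat x_i).\tag{11}$$

Given a parameter $k\ge1$, we set

$$L_i=k_{ii}D_{ii},\qquad G_{ij}=-\frac1{m_{ij}}\sum_{l:\,j(i,l)=j}k_{il}D_{il}C_{s,l},\tag{12}$$

$$k_{il}=k(1+k\chi_{il})^\nu,\qquad \dot\chi_{il}=-\chi_{il}+|r_{il}|^2,\qquad\chi_{il}(0)=0.\tag{13}$$

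If $\nu=0$, the gains are constant and the $\chi_{il}$ need not be implemented.

Put $\eta_{il}=C_{s,l}\hat x_i$ and $\zeta_i=\Pi_i\hat x_i$, so that $\hat x_i=\zeta_i+\sum_lD_{il}\eta_{il}$. Then (8) becomes

$$\dot\eta_{il}=k_{il}r_{il}+d_{il},\qquad\dot\zeta_i=\Pi_i(A_s\hat x_i+B_{u,s}u),\tag{14}$$

where $d_{il}=C_{s,l}(A_s\hat x_i+B_{u,s}u)$. For each $l\in\mathcal P$, choose $i(l)\in\mathcal U$ with $l\in\mathcal P_{i(l)}$. The controller then has access to

$$\hat y=\mathrm{col}_{l\in\mathcal P}\{C_{s,l}\hat x_{i(l)}\}.\tag{15}$$

The next lemma shows that $\hat y$ is almost as good a measurement of $Cx$ as $y$ itself, whatever the size of the state. Define

$$W=\|x\|^2+\sum_i|\zeta_i|^2+\sum_{i,l}\frac{|\eta_{il}|^2}{k_{il}},\qquad h=\|x\|_{\mathcal V}^2+\sum_i|\hat x_i|^2+|u|^2+|\tilde w|^2,$$

and $E=W(0)+J_T+\|\tilde w\|_T^2$.

*Lemma 1:* Let Assumptions 1 and 2 hold, and let $k$ be sufficiently large. For any $u,\tilde w\in L^2(0,T)$, every solution of (1), (2), (8), (11)–(13), with arbitrary initial values $\hat x_i(0)$ and $\chi_{il}(0)\ge0$, satisfies

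$$\sup_{[0,T]}W+\int_0^Th\,dt\le cE,\tag{16}$$

$$\|\hat y-Cx\|_T^2\le\|v\|_T^2+W(0)+\delta(k)E,\tag{17}$$

where $\delta(k)\to0$ as $k\to\infty$. The threshold on $k$, the constant $c$ and the function $\delta$ are independent of $T$ and of the solution, and depend on $f$ only through $\kappa,M,\nu$. The constant $c$ is also independent of $k$ and $M$.

*Proof:* *Step 1: Proof of (16).* Fix $(i,l)$ and omit these indices. Let $a=\eta+r$, which equals $y_l$ if $l=i$ and $\eta_{j(i,l),l}$ otherwise. Let $\ell=k_{il}^{-1/2}$. Since $\chi\ge0$ and $\dot\chi\ge-\chi$, we have $0<\ell\le k^{-1/2}$ and $\dot\ell\le\nu\ell/2$. Hence, on any interval $I$ of length at most one,

$$\int_I|\dot\ell|\,dt\le(\nu+1)k^{-1/2}.\tag{18}$$

From (14) and $2\eta^Tr\le|a|^2-|\eta|^2$ we obtain

$$\tfrac{d}{dt}|\ell\eta|^2+|\eta|^2\le|a|^2+\tfrac ck(|\hat x_i|^2+|u|^2).\tag{19}$$

By (6) and the coercivity of $Q$ and $R$, both $\int_0^T\|x\|_{\mathcal V}^2dt$ and $\|y_l\|_T^2$ are at most $cE$. Integrating (19) and adding along the chosen path from $l$ to $i$ gives

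$$\|\eta_{il}\|_T^2\le cE+\frac ck\sum_j\|\hat x_j\|_T^2.$$

The equation for $\zeta_i$ is Hurwitz on $\ker\bar C_i$, with inputs $\eta_{il}$ and $u$. Therefore $\sum_j\|\hat x_j\|_T^2\le cE+\frac ck\sum_j\|\hat x_j\|_T^2$. For large $k$ this gives $\int_0^Th\,dt\le cE$.

Next, $W\le ch$, and $\dot W\le ch$ by (6), (14) and (19). Let $I_j=[j,j+1]\cap[0,T]$ and $X_j=\sup_{I_j}W$. Then $X_0\le W(0)+c\int_{I_0}h$. For $j\ge1$, averaging over starting times in $I_{j-1}$ gives $X_j\le c\int_{I_{j-1}\cup I_j}h$. Thus

$$\sum_jX_j\le cE,\tag{20}$$

and (16) follows.

*Step 2: The residual is almost orthogonal to $C_lx$.* Fix $N$ and put $s=C_lP_Nx$. By (1) and (4),

$$|s|\le c_N\|x\|,\qquad|\dot s|\le c_N(1+\|x\|^2)^\nu\sqrt h,$$

where $c_N$ may depend on $M$. Write $I_j=[t_0,t_1]$. Let $t_*$ be the largest $t\in I_j$ with $\int_{t_0}^t|r|^2\le3X_j/k$. By the Cauchy–Schwarz inequality,

$$\Big|\int_{t_0}^{t_*}s^Tr\,dt\Big|\le c_Nk^{-1/2}X_j.$$

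For $t\in(t_*,t_1]$, equation (13) gives

$$k\chi(t)\ge ke^{-1}\int_{t_0}^t|r|^2\ge X_j\ge\|x(t)\|^2.$$

Consequently $\ell^2|\dot s|\le c_N\sqrt h/k$ on this interval. By (14),

$$s^Tr=\tfrac{d}{dt}(\ell^2s^T\eta)-2\dot\ell\,s^T(\ell\eta)-\ell^2(\dot s^T\eta+s^Td).$$

Using $|\ell\eta|^2\le X_j$ and (18), we find

$$\Big|\int_{t_*}^{t_1}s^Tr\,dt\Big|\le c_Nk^{-1/2}X_j+c_Nk^{-1}\int_{I_j}h\,dt.$$

We sum over $j$ using (20), and bound the contribution of $C_lx-s$ by (7) and $|r|^2\le ch$. This yields

$$\Big|\int_0^T(C_lx)^Tr\,dt\Big|\le(c\epsilon_N+c_Nk^{-1/2})E.\tag{21}$$

The infimum over $N$ of the coefficient of $E$ tends to zero as $k\to\infty$.

*Step 3: Proof of (17).* We have

$$|\eta-C_lx|^2-|a-C_lx|^2=|\eta|^2-|a|^2+2(C_lx)^Tr.$$

By (19) and (21), it follows that

$$\|\eta-C_lx\|_T^2\le\|a-C_lx\|_T^2+|\ell\eta|^2(0)+\delta_1(k)E,\qquad\delta_1(k)\to0.$$

Add these inequalities along the path from $l$ to $i(l)$, at whose first node $a-C_lx=v_l$. Then sum over $l\in\mathcal P$. Each pair $(i,l)$ occurs at most once, so (17) follows. □

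This gives the first result.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $0<\gamma_0<\gamma$. There is $k^*$, depending on $f$ only through $\kappa,M,\nu$, such that the following holds for $k\ge k^*$. If a causal controller $u=\mathcal K(y)$ attains $\gamma_0$ for $f$, then the networked controller $u=\mathcal K(\hat y)$ attains $\gamma$ for $f$. If moreover $\mathcal K$ is a finite dimensional linear time-invariant system, the networked loop has a unique global solution, and $x(t)\to0$ and $\hat x_i(t)\to0$ whenever $\tilde w\in L^2(0,\infty)$.

*Proof:* A trajectory of the networked loop is a trajectory of the centralized loop with measurement noise $\hat y-Cx$. Let $\beta_0$ be the constant in (10) for $\mathcal K$. By (17),

$$J_T\le\gamma_0^2\big[\|\tilde w\|_T^2+W(0)+\delta(k)E\big]+\beta_0\|x_0\|^2.$$

Choose $\delta_0>0$ with $\gamma_0^2(1+\delta_0)\le\gamma^2(1-\gamma_0^2\delta_0)$. Choose $k^*$ so that Lemma 1 applies and $\delta(k)\le\delta_0$ for $k\ge k^*$. Absorbing the term $J_T$ contained in $E$ gives

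$$J_T\le\gamma^2\|\tilde w\|_T^2+\beta W(0),\qquad\beta=\gamma^2+\frac{\beta_0}{1-\gamma_0^2\delta_0}.\tag{22}$$

This holds for arbitrary initial observer states. For $\hat x_i(0)=0$ it is (10).

Well-posedness is proved in Appendix B. If $\tilde w\in L^2(0,\infty)$, then $h$ is integrable by (16) and (22). Since $W\le ch$ and $\dot W\le ch$, we get $W\to0$. Also $r_{il}\in L^2(0,\infty)$, so $\chi_{il}\to0$ and the gains are bounded. Hence $\hat x_i\to0$. □

We now determine the optimal level. For $\gamma,\rho>0$, let

$$\Xi=2\rho(\mathcal A+\kappa I)+Q+\rho^2\gamma^{-2}B_wB_w^*,$$

and consider the inequalities

$$\Xi-\rho^2B_uR^{-1}B_u^*<0,\tag{23a}$$

$$\Xi-\gamma^2C^*C<0.\tag{23b}$$

Here $X<0$ means that $\langle Xx,x\rangle\le-\epsilon\|x\|^2$ on $\mathcal V$ for some $\epsilon>0$. Define

$$\gamma^*=\inf\{\gamma>0:\ \text{(23a) and (23b) hold with a common }\rho>0\},$$

with $\inf\emptyset=\infty$.

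When (23) holds, put $\Upsilon=\gamma^2C^*C+\rho^2B_uR^{-1}B_u^*-\Xi$. Then $\langle\Upsilon x,x\rangle\ge\epsilon\|x\|^2$ by (23a), and $\langle\Upsilon x,x\rangle\ge\rho\|x\|_{\mathcal V}^2-c\|x\|^2$ by (7). So $\Upsilon:\mathcal V\to\mathcal V'$ is coercive and invertible, and we may define the matrix

$$K=-\rho\gamma^2R^{-1}B_u^*\Upsilon^{-1}C^*.\tag{24}$$

*Lemma 2:* If (23) holds, then $u=Ky$ attains $\gamma$, with $\beta=\rho$, for every $f$ satisfying Assumption 1.

*Proof:* Using (3) and completing squares in $w$ and $u$, we obtain

$$\rho\tfrac{d}{dt}\|x\|^2+\langle Qx,x\rangle+u^TRu-\gamma^2|\tilde w|^2\le|R^{1/2}(u+\rho R^{-1}B_u^*x)|^2-\Phi(x),$$

where

$$\Phi(x)=\langle(\rho^2B_uR^{-1}B_u^*-\Xi)x,x\rangle+\gamma^2|y-Cx|^2.$$

For fixed $y$, the function $\Phi$ is nonnegative by (23a), and it is minimized at $x^\circ=\gamma^2\Upsilon^{-1}C^*y$. Hence $\Phi(x)\ge\langle\Upsilon(x-x^\circ),x-x^\circ\rangle$. Since $u=-\rho R^{-1}B_u^*x^\circ$, the right side of the first inequality is at most $\langle(\Xi-\gamma^2C^*C)(x-x^\circ),x-x^\circ\rangle$. This is nonpositive by (23b), and integration gives (10). □

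We can now state the main theorem.

*Theorem 2:* Consider the PDE system (1), (2).

(i) Let $\gamma>\gamma^*$, and let Assumption 2 hold. Compute $K$ from (24) at a feasible pair $(\gamma_0,\rho)$ with $\gamma_0<\gamma$. Given $M$ and $\nu$, let $k$ be sufficiently large. Then the controller $u=K\hat y$, which has the form (9), with the DCOs (8), (11)–(13), attains $\gamma$ for every $f$ satisfying Assumption 1. The closed loop has a unique global solution, and

$$\|x(t)\|^2+\chi_{il}(t)\le c\,\Gamma(t),\qquad|\hat x_i(t)|^2\le c\,\Gamma(t)(1+\Gamma(t))^\nu,\tag{25}$$

where

$$\Gamma(t)=e^{-\alpha t}\|x_0\|^2+\int_0^te^{-\alpha(t-s)}|\tilde w(s)|^2ds.$$

The constants $c,\alpha>0$ are independent of $x_0$ and $\tilde w$.

(ii) Let $0<\gamma<\gamma^*$. Then there is a smooth $f:\mathcal H\to\mathcal H$, satisfying Assumption 1 with the given $\kappa$, with $\nu=0$ and with some $M$, for which no causal controller attains $\gamma$.

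*Proof:* Part (ii) is proved in Appendix A. In part (i), attainment and well-posedness follow from Lemma 2 and Theorem 1. It remains to prove (25).

Since $K$ is static, (16) and (22) apply from any initial time $t_0$. Thus

$$\sup_{[t_0,t]}W+\int_{t_0}^th\le c\Big(W(t_0)+\int_{t_0}^t|\tilde w|^2\Big).\tag{26}$$

As $W\le ch$, any interval $[t_0,t_0+T_0]$ contains a time at which $W\le\frac c{T_0}\big(W(t_0)+\int_{t_0}^{t_0+T_0}|\tilde w|^2\big)$. Apply (26) again from that time. For a sufficiently large fixed $T_0$ we get

$$W(t_0+T_0)\le\tfrac12W(t_0)+c\int_{t_0}^{t_0+T_0}|\tilde w|^2.$$

Iteration and (26) give $W\le c\Gamma$ with $\alpha=\min\{1/2,\ T_0^{-1}\ln2\}$.

Note that $\Gamma(t-s)\le e^{\alpha s}\Gamma(t)$. By (26), the integral of $|r_{il}|^2$ over $[\max\{t-1,0\},t]$ is therefore at most $c\Gamma(t)$. Hence

$$\chi_{il}(t)\le c\sum_{0\le j\le t}e^{-j}\Gamma(t-j)\le c\Gamma(t).$$

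Finally, $|\hat x_i|^2\le cW\max_lk_{il}$, which gives the last bound in (25). □

*Remark 3:* By (25), the undisturbed state and all estimation errors decay exponentially from every initial state. Bounded disturbances give bounded gains. When $\nu=0$, the controller has exactly the linear structure of [1].

*Remark 4:* For $\nu>0$, constant gains suffice on any bounded set of data $\|x_0\|^2+\int_0^\infty|\tilde w|^2\le b$. To see this, take $c\ge1$ from (26) for $\nu=0$. This constant does not depend on $M$. While $\|x\|^2\le2cb$, condition (4) holds along the trajectory with exponent zero and constant $M(1+2cb)^\nu$, which is all that Lemma 1 uses. For large constant gains, (26) then gives $\|x\|^2\le cb$, so the trajectory never leaves this region.

For a global result, constant gains are in general insufficient.

*Proposition 1:* Suppose $\lambda_1+\lambda_2+2\kappa\ge0$. There is an $f$ satisfying Assumption 1 with $\nu=1/2$ for which no strictly proper finite dimensional linear time-invariant controller attains any level. In particular, this applies to (8), (9) with constant gains.

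*Proof:* See Appendix C. □

*Remark 5:* We have $\gamma^*<\infty$ if and only if $\langle(\mathcal A+\kappa I)x,x\rangle<0$ for all nonzero $x\in\ker B_u^*\cup\ker C$. Necessity is immediate from (23). For sufficiency, let $D$ be $R^{-1/2}B_u^*$ or $C$. There are $t,\epsilon>0$ with

$$2\langle(\mathcal A+\kappa I)x,x\rangle-t|Dx|^2\le-\epsilon\|x\|_{\mathcal V}^2.$$

Otherwise, take violating unit vectors of $\mathcal V$ for $t=1/\epsilon\to\infty$. A subsequence converges weakly in $\mathcal V$ and strongly in $\mathcal H$ to some $x\in\ker D$ with $(\lambda_0+\kappa)\|x\|^2\ge1\ge\|x\|_{\mathcal V}^2$, a contradiction. Now (23) holds on taking first $\rho$ and then $\gamma$ large.

*Remark 6:* The optimality of $\gamma^*$ refers to the class with $\kappa$ fixed and $M$ arbitrary. For a particular $f$, or under a small two-sided bound, a lower level may be possible, and the BMI of [1] need not imply (23). Theorem 1 covers these cases by transferring to the network any centralized design that satisfies (10).

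*Remark 7:* The proofs use $A_s,B_{u,s},C_{s,i}$ only through Assumption 2. If that assumption fails, one may substitute $A_s=-I$, $B_{u,s}=0$ and $\mathrm{col}\{C_{s,i}\}=I$. Both theorems then hold on any directed graph, with the nodes estimating outputs instead of slow modes.

For fixed $\gamma$, each inequality in (23) defines an interval of $\rho$. Indeed, (23b) is convex in $\rho$, and (23a) divided by $\rho^2$ is convex in $1/\rho$. Feasibility is monotone in $\gamma$. The design therefore reduces to scalar searches.

*Algorithm 1:*

*Step 1:* Bisect on $\gamma_0$, testing whether the two intervals of $\rho$ meet.

*Step 2:* Compute $K$ from (24).

*Step 3:* Choose the shortest paths and the matrices $D_i$, and implement (8), (11)–(13) and $u=K\hat y$ with $k\ge k^*$.

## IV. Application to the KSE System

The example of [1] has

$$\mathcal A=-0.4\,\partial_z^4-\partial_z^2,\qquad f(x)=-x\,\partial_zx,$$

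with periodic conditions on $[-\pi,\pi]$. As in [1], we use the basis $\phi_j=\sin(jz)/\sqrt\pi$, with $\lambda_j=j^2-0.4j^4$. Thus $\mathcal H$ is the space of odd functions, and each point input acts through its odd part. The actuators are at $-0.2\pi$ and $0.4\pi$, the disturbances at $-0.1\pi$ and $0.2\pi$, and the sensors at $-0.6\pi,-0.3\pi,0.2\pi,0.5\pi$. The network has $\mathcal N_1=\{2,4\}$, $\mathcal N_2=\mathcal N_3=\{1\}$, $\mathcal N_4=\{3\}$ and $\mathcal U=\{1\}$.

Assumption 1 holds with $\kappa=0$ and $\nu=1/2$. The graph is strongly connected. The function $\sin(jz)/\sin z$ is a polynomial of degree $j-1$ in $\cos z$, and the four sensor locations have distinct cosines and nonzero sines. Hence $\bar C_i$ is invertible for $n=4$, and Assumption 2 holds.

Take $Q=0.1I$ on all modes and $R=10^{-3}I$. These weights dominate those of [1], where two modes have weight $0.1$ and $R=0$. For $\gamma=0.5$ and $\rho=0.05$, the quadratic forms in (23), divided by $\gamma^2$, are

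$$0.4\sum_j(\lambda_j+1)x_j^2+0.04|B_w^*x|^2-\begin{cases}10|B_u^*x|^2&\text{in (23a)},\\ |Cx|^2&\text{in (23b)},\end{cases}\tag{27}$$

where $x_j=\langle x,\phi_j\rangle$. Write $x_s=P_2x$, $x_f=x-x_s$ and $\Sigma=0.4\sum_{j\ge3}(|\lambda_j|-1)x_j^2$. For $j\ge6$ we have $|\lambda_j|-1\ge0.37j^4$. The Cauchy–Schwarz inequality gives, at every $z$,

$$x_f(z)^2\le\frac{\Sigma}{0.4\pi}\Big(\frac1{22.4}+\frac1{85.4}+\frac1{224}+\frac1{0.37\cdot375}\Big)\le0.055\,\Sigma.$$

Using $a|\xi+\xi'|^2+b|\xi'|^2\ge(a^{-1}+b^{-1})^{-1}|\xi|^2$ for $a,b>0$, we obtain

$$10|B_u^*x|^2+0.98\Sigma\ge4.7|B_u^*x_s|^2,\qquad|Cx|^2+0.98\Sigma\ge0.81|Cx_s|^2.$$

Also $0.04|B_w^*x|^2\le0.08|B_w^*x_s|^2+0.01\Sigma$. To four decimals, the Gram matrices of $B_u^*$, $B_w^*$ and $C$ on the first two modes are

$$\begin{bmatrix}0.3979&0.3559\\0.3559&0.3979\end{bmatrix},\quad\begin{bmatrix}0.1404&0.2358\\0.2358&0.3979\end{bmatrix},\quad\begin{bmatrix}0.9245&0.2449\\0.2449&0.6858\end{bmatrix}.$$

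Hence the forms in (27) are at most $-0.01\Sigma-[x_1\ x_2]\,Z\,[x_1\ x_2]^T$, where $Z$ equals, respectively,

$$\begin{bmatrix}1.219&1.654\\1.654&2.398\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0.098&0.180\\0.180&1.084\end{bmatrix}$$

with entrywise error below $10^{-3}$. Both matrices are positive definite, with determinants above $0.17$ and $0.07$.

Therefore $\gamma^*\le0.5$. By Theorem 2, fourth order DCOs with the gains (12), (13) attain every level above $0.5$ for the full nonlinear equation, from every odd initial state. The level reported in [1], with second order DCOs, is $0.8933$ for the two-mode subsystem.

## V. Conclusions

For dissipative PDEs with one-sided bounded nonlinearities of polynomial growth, the best global attenuation level that causal controllers can guarantee over the class is given by (23). DCOs of fixed order approach this level. The topology affects it only through the set of sensors that have a path to the controller. The observer gains may need to be large, and we have not optimized their size. The best level under a prescribed gain limit or communication delay is not determined here.

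## Appendix A

*Proof of Theorem 2(ii):* Fix $\gamma<\gamma_1<\gamma^*$. We find one direction in which the disturbance can store energy cheaply and another in which stored energy is costly. We then build a nonlinearity that turns the first direction into the second.

*Step 1: Two directions.* At the level $\gamma_1$, for each $\rho>0$, at least one of the forms in (23) takes a positive value. Indeed, suppose both are nonpositive. Replacing $(\gamma_1,\rho)$ by $(\sqrt s\gamma_1,s\rho)$ with $s>1$ replaces $\Xi$ by $s\Xi-(s-1)Q$. Both forms are then at most $-(s-1)Q$. Letting $s\downarrow1$ gives $\gamma^*\le\gamma_1$, a contradiction.

By density and $B_w\ne0$, the positive value is taken at a unit vector $\theta$ that is a finite combination of eigenfunctions and has $B_w^*\theta\neq0$. For any such vector put

$$a=\langle(\mathcal A+\kappa I)\theta,\theta\rangle,\quad q=\langle Q\theta,\theta\rangle,\quad b_u=B_u^*\theta,\quad b_w=B_w^*\theta.$$

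The values of the two forms at $\theta$ are the polynomials

$$g(\rho)=q+2a\rho+(\gamma_1^{-2}|b_w|^2-b_u^TR^{-1}b_u)\rho^2\qquad\text{(type a)},$$

$$g(\rho)=q-\gamma_1^2|C\theta|^2+2a\rho+\gamma_1^{-2}|b_w|^2\rho^2\qquad\text{(type b)}.$$

Let $\mathcal I_1$ be the set of $\rho>0$ for which some such $g$ has positive quadratic coefficient and is positive on $[\rho,\infty)$. Let $\mathcal I_2$ be the set of $\rho>0$ for which some such $g$ is positive on $[0,\rho]$.

Both sets are open. Type b shows that $\mathcal I_1\ne\emptyset$, and type a shows that $\mathcal I_2\neq\emptyset$. They also cover $(0,\infty)$. To see this, let $g(\rho)>0$. If $g$ is strictly convex, it is positive on one whole side of $\rho$. Otherwise it is concave and of type a, so $g(0)>0$ and $\rho\in\mathcal I_2$. By connectedness there is $\rho\in\mathcal I_1\cap\mathcal I_2$. Let $(\theta_1,g_1)$ and $(\theta_2,g_2)$ be the corresponding vectors and polynomials.

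*Step 2: A scalar plant that defeats every controller.* Choose $N\ge2$ so that $\mathcal E=P_N\mathcal H$ contains $\theta_1$ and $\theta_2$. For a path $\theta(t)$ of unit vectors in $\mathcal E$, define the reduced plant

$$x=\xi\theta,\qquad\dot\xi=\langle(\mathcal A+\kappa I)\theta,\theta\rangle\xi+\langle B_uu+B_ww,\theta\rangle,\qquad\xi(0)=0,\tag{A1}$$

with output $y=Cx+v$. Noises at nodes outside $\mathcal P$ are set to zero. For $\sigma=\pm1$, let $\theta^\sigma$ equal $\theta_1$ on $[0,T_1)$ and $\sigma\theta_2$ on $[T_1,T]$. The times $T_1$ and $T$ are fixed below and depend only on the data of Step 1.

Let $\mathcal K$ be any causal controller. Let $\Delta_\tau$ be the delay by $\tau>0$, with zero initial segment. We close the loop by $u=\mathcal K(\Delta_\tau y)$, so all signals below are well defined by the method of steps. Put

$$\mathcal L=\langle Qx,x\rangle+u^TRu-\gamma_1^2|\tilde w|^2.$$

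We claim that $\sigma,w,v$ can be chosen so that $\int_0^T\mathcal L\,dt\ge0$ and $\|w\|_T$ is arbitrarily large. On each time interval, $a,q,b_u,b_w$ refer to the relevant vector $\theta_1$ or $\theta_2$.

On $[0,T_1]$, take $v=0$ if $g_1$ has type a. If it has type b, take $v=-Cx$, so that $y=0$ and $u=0$. On $[0,1]$, take $w=s\gamma_1^{-2}e^{a(1-t)}b_w$ with arbitrary $s>0$. There is $\bar\rho>\rho$, independent of $\mathcal K,\tau,s$, such that

$$\int_0^1\mathcal L\,dt+\bar\rho\,\xi(1)^2\ge0.\tag{A2}$$

For type b, this holds because both terms are proportional to $s^2$ and $\xi(1)\ne0$. For type a, use $\bar\rho\xi(1)^2\ge2s\xi(1)-s^2/\bar\rho$ and minimize pointwise in $u$. The left side of (A2) is then at least

$$s^2\Big[(\gamma_1^{-2}|b_w|^2-b_u^TR^{-1}b_u)\int_0^1e^{2at}dt-\frac1{\bar\rho}\Big],$$

which is positive for large $\bar\rho$.

Let $\varpi(1)=\bar\rho$, and solve $\dot\varpi=-g_1(\varpi)$ until $\varpi=\rho$. This defines $T_1$. Continue with $\dot\varpi=-g_2(\varpi)$ until $\varpi=0$. This defines $T$. Both times are finite by Step 1. When the path equals $\theta_j$ and $w=\gamma_1^{-2}\varpi\xi b_w$, direct differentiation gives

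$$\tfrac d{dt}(\varpi\xi^2)+\mathcal L=\begin{cases}|R^{1/2}(u+\varpi\xi R^{-1}b_u)|^2&\text{for type a, if }v=0,\\0&\text{for type b, if }u=0,\ v=-Cx.\end{cases}\tag{A3}$$

Use this $w$ on $[1,T_1]$. With (A2), we get $\int_0^{T_1}\mathcal L\,dt\ge-\rho\xi(T_1)^2$.

If $g_2$ has type a, take $\sigma=1$, $v=0$ and the same rule for $w$ on $[T_1,T]$. Then (A3) gives $\int_{T_1}^T\mathcal L\,dt\ge\rho\xi(T_1)^2$.

If $g_2$ has type b, define on $[T_1,T]$

$$\dot\xi_w=a\xi_w+b_w^Tw_0,\qquad w_0=\gamma_1^{-2}\varpi\xi_wb_w,\qquad\xi_w(T_1)=\xi(T_1),$$

$$\dot\xi_u=a\xi_u+b_u^Tu,\qquad\xi_u(T_1)=0.$$

Take $w=\sigma w_0$ and $v=-\sigma\xi_wC\theta_2$. Then $x=(\sigma\xi_w+\xi_u)\theta_2$ and $y=\xi_uC\theta_2$. Thus $y$, $u$ and $\xi_u$ do not depend on $\sigma$. Choose $\sigma$ so that $\sigma\int_{T_1}^T\xi_w\xi_u\,dt\ge0$. Then

$$\int_{T_1}^T\mathcal L\,dt\ge\int_{T_1}^T\big[(q-\gamma_1^2|C\theta_2|^2)\xi_w^2-\gamma_1^2|w_0|^2\big]dt=\rho\xi(T_1)^2,$$

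by the second case of (A3) applied to $\xi_w$. This proves the claim.

*Step 3: Approximation by the PDE.* Choose a unit vector $\varphi$ that is a finite combination of the $\phi_j$ with $j>N$ and satisfies $B_u^*\varphi=0$ and $B_w^*\varphi=0$. Define

$$Sx=\langle x,\varphi\rangle\mathcal A\varphi-\langle x,\mathcal A\varphi\rangle\varphi.$$

This operator is bounded and skew-adjoint, its range is orthogonal to $\mathcal E$, and

$$\langle\mathcal Ax+Sx,\varphi\rangle=\langle\mathcal A\varphi,\varphi\rangle\langle x,\varphi\rangle.\tag{A4}$$

Smooth each path $\theta^\sigma$ within the unit sphere of $\mathcal E$, changing it only on a short interval of length $\tau'$ after $T_1$. Call the result $\vartheta^\sigma$. For given $u,w$, this changes the solution $x$ of (A1) by at most $c\sqrt{\tau'}(\|u\|_T+\|w\|_T)$ in $L^2(0,T;\mathcal E)$. For $\Lambda>0$ consider

$$\dot X=(\mathcal A+\kappa I+S)X-\Lambda X^\perp+B_uu+B_ww,\qquad X^\perp=X-\langle X,\vartheta^\sigma\rangle\vartheta^\sigma.\tag{A5}$$

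Let $X_1$ be its solution with $X_1(0)=0$. The energy identity and Gronwall's inequality give

$$\int_0^T\big(\|X_1\|_{\mathcal V}^2+\Lambda\|X_1^\perp\|^2\big)dt\le c(\|u\|_T^2+\|w\|_T^2),$$

with $c$ independent of $\Lambda$. The scalar $\langle X_1,\vartheta^\sigma\rangle$ solves the equation in (A1) for the path $\vartheta^\sigma$, with the additional forcing $\langle X_1^\perp,\mathcal A\vartheta^\sigma+\dot\vartheta^\sigma\rangle$. Hence, for inputs of unit norm, the difference between $X_1$ and the reduced solution is $O(\Lambda^{-1/2})$ in $L^2(0,T;\mathcal H)$ and bounded in $L^2(0,T;\mathcal V)$. By (7), its image under $C$ tends to zero in $L^2$, uniformly over these inputs.

For the unsmoothed solution $x=\xi\theta^\sigma$, the function $\xi$ is bounded in $H^1(0,T)$ by the input norm. So $\|\Delta_\tau Cx-Cx\|_T\le c\sqrt\tau(\|u\|_T+\|w\|_T)$. Given $\epsilon>0$, we can therefore fix $\tau,\tau'$ small and then $\Lambda$ large so that

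$$\|X_1-x\|_T+\|CX_1-\Delta_\tau Cx\|_T\le\epsilon(\|u\|_T+\|w\|_T)\tag{A6}$$

for all $u,w$ and both signs. We also require $\mu\triangleq\Lambda-\kappa-\langle\mathcal A\varphi,\varphi\rangle>0$.

*Step 4: One autonomous nonlinearity.* Choose a smooth map $\Theta$ from $\mathbb R$ to the unit sphere of $\mathcal E$, constant outside a compact set, such that

$$\Theta(\sigma e^{-\mu t})=\vartheta^\sigma(t),\qquad t\in[0,T],\ \sigma=\pm1.$$

This is possible because the two intervals involved are disjoint and the sphere is connected. Define

$$f(x)=\kappa x+Sx-\Lambda\big(x-\langle x,\Theta\rangle\Theta\big),\qquad\Theta=\Theta(\langle x,\varphi\rangle).$$

This map is smooth, Lipschitz on balls and of linear growth, and it satisfies (3). It does not depend on $\mathcal K$.

Let $X=X_0+X_1$ solve (A5) with $X(0)=\sigma\varphi$, where $X_0$ is the free response. By (A4), $\langle X(t),\varphi\rangle=\sigma e^{-\mu t}$ for all inputs. Thus $X$ solves (1) with this $f$.

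Take $\sigma,u,w,v,y$ from Step 2, and define the noise $v'=\Delta_\tau y-CX$. Then $u=\mathcal K(CX+v')$, so $X$ is a trajectory of the undelayed PDE loop. Let $Z^2$ be the cost $J_T$ of the reduced trajectory. Step 2 gives $\|\tilde w\|_T\le Z/\gamma_1$. Hence $\|u\|_T+\|w\|_T\le cZ$, and $Z\to\infty$ as $s\to\infty$. By (A6), the PDE trajectory satisfies

$$J_T^{1/2}\ge(1-c\epsilon)Z-c_0,\qquad\|\mathrm{col}\{w,v'\}\|_T\le(\gamma_1^{-1}+c\epsilon)Z+c_0.$$

Here $c$ depends only on $Q,R,\gamma_1$, and $c_0$ comes from $X_0$ and is independent of $s$. Choose $\epsilon$ in Step 3 so that $1-c\epsilon>\gamma(\gamma_1^{-1}+c\epsilon)$. Then $J_T-\gamma^2\|\mathrm{col}\{w,v'\}\|_T^2\to\infty$ as $s\to\infty$, while $\|X(0)\|=1$. So (10) fails for every $\beta$. □

## Appendix B

*Well-posedness in Theorem 1:* Let $\xi$ collect the $\hat x_i$, the $\chi_{il}$ and the state of $\mathcal K$. Replace $\chi_{il}$ by $|\chi_{il}|$ in the formula for $k_{il}$, which does not affect solutions. Then $u$ is linear in $\xi$, and $\dot\xi=F(\xi,\bar y)$ with $\bar y=\mathrm{col}_{i\in\mathcal S}\{y_i\}$. For bounded $\xi,\xi'$,

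$$|F(\xi,\bar y)-F(\xi',\bar y')|\le c(1+|\bar y|+|\bar y'|)(|\xi-\xi'|+|\bar y-\bar y'|).$$

Consider the ball of radius $b$ about $(e^{\mathcal At}x_0,\xi(0))$ in

$$\big[C([0,T];\mathcal H)\cap L^2(0,T;\mathcal V)\big]\times C([0,T]).$$

Map $(x,\xi)$ to the pair formed by the solution of the linear PDE with forcing $f(x)+B_uu+B_ww$ and by $\xi(0)+\int_0^tF$. On this ball, $\|\bar y\|_T$ and

$$\int_0^T\|x\|_\diamond^4\,dt\le\sup_{[0,T]}\|x\|^2\int_0^T\|x\|_{\mathcal V}^2\,dt$$

tend uniformly to zero as $b,T\to0$. By (5) and Hölder's inequality, the map has Lipschitz constant at most $1/2$ for small $b$ and $T$. After a further reduction of $T$, it moves the center by at most $b/2$. This gives local existence. Uniqueness follows because every solution lies in such a ball for a short time.

Suppose the maximal existence time $T_m$ is finite. By (16) and (22), $W$ is bounded and $h$ is integrable on $[0,T_m)$. So the $\chi_{il}$, the gains and $\xi$ are bounded. By (4), $\dot x\in L^2(0,T_m;\mathcal V')$, and $\dot\xi$ is integrable. The solution therefore has a limit at $T_m$ and can be continued, a contradiction. □

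## Appendix C

*Proof of Proposition 1:* Take $\varphi$ and $S$ as in Step 3 of Appendix A, with $N=2$. With $x_j=\langle x,\phi_j\rangle$, let

$$f(x)=\kappa x+Sx+\langle x,\varphi\rangle(x_1\phi_2-x_2\phi_1).$$

Assumption 1 holds with $\nu=1/2$. Let $\tilde w=0$ and $x_0=s(\varphi+\phi_1)$ with $s>0$. By (A4), $\langle x,\varphi\rangle=se^{-\mu t}$, where $\mu=-\kappa-\langle\mathcal A\varphi,\varphi\rangle$. Hence $X=x/s$ and $U=u/s$ solve a linear time-varying closed loop.

Suppose (10) holds. Then $\|X\|_T^2+\|U\|_T^2\le\beta'$, with $\beta'$ independent of $s$ and $T$. Fix $T$. By (6), $CX$ is bounded in $L^2(0,T)$ uniformly in $s$. Since the controller is strictly proper, $U$ is bounded in $H^1(0,T)$.

Put $\psi(t)=s\int_0^te^{-\mu t'}dt'$ and $Y=e^{-\mathrm i\psi}(\langle X,\phi_1\rangle+\mathrm i\langle X,\phi_2\rangle)$. With $a=\kappa+(\lambda_1+\lambda_2)/2\ge0$ and $b=B_u^*\phi_1+\mathrm iB_u^*\phi_2$, we have

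$$\dot Y=aY+\tfrac12(\lambda_1-\lambda_2)e^{-2\mathrm i\psi}\,\overline Y+e^{-\mathrm i\psi}b^TU,\qquad Y(0)=1.$$

Thus $Y$ is also bounded in $H^1(0,T)$. In the variation of constants formula, integration by parts shows that both oscillatory terms are $O(1/s)$. Therefore $Y\to e^{at}$ uniformly on $[0,T]$ as $s\to\infty$. This gives $T\le\int_0^Te^{2at}dt\le\beta'$ for every $T$, which is impossible. □
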